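\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{How Far Two Forms of Imbalance Can Disagree in Playable $RPS$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maimon measures the imbalance of a playable $N$-object Rock-Paper-Scissors game in two ways: by the spread of its scores, and by the probability $T$ of a tie in equilibrium. He argues that a single game is the most imbalanced in both senses. We ask how far this agreement extends past the extreme case. We bound the normalized mean absolute score by an explicit function of $NT$, and construct games that asymptotically attain the bound for every value of $NT$. For the variance of the scores, we find the asymptotically sharp bound when $NT\le 2$, and also when $T\to0$ and $NT\to\infty$. In the second range, the least number of cyclic triples in a playable game with tie probability at most $T$ is $(N-1)^2/4+(3/32+o(1))N/T^2$. For fixed $NT>2$, we determine the largest variance only under an assumption on the largest equilibrium probabilities. Finally, we construct playable games with only two non-zero scores, equal to $\pm2$, whose equilibria are asymptotically those of Maimon's game.
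\end{abstract}

\tableofcontents

\section{Introduction: Comparing Two Forms of Imbalance}

Generalized Rock-Paper-Scissors ($RPS$) games model competitors, such as species or decks of cards, that survive together because none of them beats all the others. An observer of such a system can record two things. One is who beats whom, which may be close to a strict hierarchy or far from it. The other is how common each competitor is in equilibrium.

Maimon \cite{Maimon} turns each of these into a definition of imbalance. His main theorem states that, among games in which every object is played, the two definitions select the same most imbalanced game. They also agree on the most balanced games. This leaves open what happens in between. How close to a hierarchy can a game be if its equilibrium is spread over many objects? Must a game that is nearly extreme in one sense be nearly extreme in the other? To make these questions precise, we fix the following notation.

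\begin{defi}[Playable $RPS$]
An $N$-$RPS$ is a tournament $G$ on $N$ objects. Its payoff matrix $A$ has $A_{ij}=1$ if $i$ beats $j$, $A_{ij}=-1$ if $j$ beats $i$, and $A_{ii}=0$. The game is playable if $A\mathbf p=\mathbf 0$ for a probability vector $\mathbf p$ with positive entries.
\end{defi}

In a playable game, $\mathbf p$ is the unique equilibrium strategy and $N$ is odd \cite{FR92,LLL}. We write $N=2n+1$, and all limits in $N$ are taken through odd integers.

\begin{defi}[Combinatorial Imbalance]
The score $s_i=\sum_jA_{ij}$ of an object is its number of wins minus its number of losses. The normalized variance and mean absolute score are
\begin{equation}
V(G)=\frac1N\sum_i\left(\frac{s_i}{N}\right)^2,\qquad M(G)=\frac1N\sum_i\frac{|s_i|}{N}.
\end{equation}
A game is regular if all of its scores are zero.
\end{defi}

Up to normalization, $V$ is the statistic $UI_v$ of \cite{Maimon}, and both $V$ and $M$ belong to the Schur-uniform class defined there. If $i$ loses to $e_i$ objects, then $s_i=N-1-2e_i$, and the number of cyclic triples is $c(G)=\binom N3-\sum_i\binom{e_i}2$. Therefore
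\begin{equation}\label{triples}
N^3V(G)=\frac{N^3-N}{3}-8c(G).
\end{equation}

\begin{defi}[Distributional Imbalance]
The tie probability of a playable game is $T(G)=\sum_ip_i^2$.
\end{defi}

We always have $NT\geq1$, and $1/T$ can be read as the effective number of objects in play.

\begin{ex}[The Imbalanced Game]
Maimon's game $I_N$ has objects $1,\dots,N$. Each object beats all later objects, except that $N+1-i$ beats $i$ for $i\le n$. Its equilibrium gives probability $3^{-i}$ to each of $i$ and $N+1-i$ for $i\le n$, and $3^{-n}$ to the middle object. It has $c(I_N)=n^2$, and $M(I_N)\to\frac12$, $V(I_N)\to\frac13$, $T(I_N)\to\frac14$.
\end{ex}

\subsubsection*{Few Ties Limit the Scores, but Nearly Equal Scores Allow Many Ties}

Theorem \ref{frontier} shows that every playable game with $NT=\tau$ satisfies $M\le\mu(\tau)$, where
\begin{equation}\label{mu}
\mu(\tau)=\begin{cases}\sqrt{\dfrac{\tau-1}{3\tau}}&\text{if }1\le\tau\le\frac32,\\[2ex]
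\dfrac12-\dfrac{3}{8\tau^2}&\text{if }\tau\ge\frac32.\end{cases}
\end{equation}
This is asymptotically sharp for every $\tau$. The same theorem gives the sharp bound on $V$ for $\tau\le2$.

Theorem \ref{stability} treats games close to $I_N$. If $m\to\infty$ and $m=o(N)$, then requiring $T\le1/m$ raises the least possible number of cyclic triples from $n^2$ to $n^2+(\frac3{32}+o(1))Nm^2$. Thus a variance within $O(N^{-2})$ of the maximum keeps $T$ bounded away from zero, and no larger order of error does.

At the balanced end, no error is allowed. Theorem \ref{converse} gives playable games that have the smallest possible non-zero variance and still have $T\to\frac14$.

We do not settle the largest variance for fixed $\tau>2$. The appendix determines it under an extra assumption, which we conjecture to be unnecessary.

\subsubsection*{Earlier Work}

Playable games were studied as positive tournaments by Fisher and Ryan \cite{FR95}, and as all-positive games by Thananopavarn \cite{Than}. The closest earlier result is Maimon's strengthening of Landau's score inequalities \cite{Landau}: in a playable game, any $k\le n$ objects have at least $\binom k2+k$ losses in total. Theorem \ref{landau} adds a sharp term depending on $T$, for $1/T$ large and $k$ much larger than $1/T$. We know of no earlier sharp comparison between the scores and the tie probability. We recall the short argument for Maimon's inequality where it is needed, and we do not use his statements about the maximal distributional imbalance.

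Our upper bound on $V$ for $\tau\le2$ follows quickly from Pick's eigenvalue inequality \cite{Pick}; the new point there is that playable games attain it. The main new inequality is lemma \ref{key}. We give the extremal games in section \ref{constructions}, prove the matching bounds in section \ref{bounds}, and treat the balanced end in section \ref{regular}.

\subsection{A Weighted Form of Landau's Inequalities}

A \emph{fractional game} is a skew-symmetric matrix $A$ with entries in $[-1,1]$. We write $B_{ij}=(1+A_{ij})/2$, so that $B_{ij}+B_{ji}=1$. For a vector $\nu$ and a set $S$, we write $\nu(S)=\sum_{i\in S}\nu_i$, and we let $x_+=\max(x,0)$. The following is a standard form of Landau's inequalities.

\begin{lem}\label{weighted}
Let $A$ be a fractional game, $\mathbf f$ a real vector, and $\Gamma=\sum_i|f_i|$. For every even, continuous, convex function $\psi$ on $[-\Gamma,\Gamma]$,
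\begin{equation}
\sum_i|f_i|\,\psi\big((A\mathbf f)_i\big)\le\int_0^\Gamma\psi(x)\,dx.
\end{equation}
\end{lem}

\begin{proof}
Changing the sign of $f_i$ together with row and column $i$ of $A$ changes neither side, so assume $\mathbf f\ge0$. Let $\mathbf r=B\mathbf f$, so that $(A\mathbf f)_i=2r_i-\Gamma$. It is enough to show that $\sum_if_i\phi(r_i)\le\int_0^\Gamma\phi$ for every continuous convex $\phi$ on $[0,\Gamma]$.

For any set $S$ we have $\sum_{i\in S}f_ir_i\ge f(S)^2/2$, with equality when $S$ contains every index. This gives equality for affine $\phi$. For $\phi(x)=(a-x)_+$ with $0\le a\le\Gamma$, take $S=\{i:r_i<a\}$. The sum is then at most $af(S)-f(S)^2/2\le a^2/2$, as required. Every continuous convex $\phi$ is a uniform limit of affine functions plus non-negative combinations of these.
\end{proof}

\section{Carousel $RPS$ Constructions}\label{constructions}

Our extremal games are blow-ups, in the sense of \cite{Maimon}, of a regular game whose objects lie on a circle. The blocks have equal probability but different sizes. One block is a copy of the imbalanced game, which supplies a long hierarchy while adding almost no ties.

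\begin{defi}[Profile]
A profile is a continuous non-increasing function $\zeta$ on $[0,1]$ with $\zeta(1-x)=-\zeta(x)$, and $|\zeta|<1$ on $(0,1)$. The rule $\zeta(x+1)=-\zeta(x)$ extends it to an even continuous function on the circle $\mathbb R/2\mathbb Z$. We set
\begin{equation}
\gamma=\int_0^1(1-\zeta^2),\qquad Z(x)=\int_0^x\zeta.
\end{equation}
Note that $Z\ge0$ on $[0,1]$ and $Z(1)=0$.
\end{defi}

\begin{defi}[Carousel $RPS$]
Fix a profile $\zeta$ and a large real number $h\le N$. Let $q$ be the least odd integer with $q\ge h^{2/3}$. Divide the circle into consecutive arcs $J_0,\dots,J_{q-1}$, with $J_0$ centered at $0$ and $\int_{J_j}(1-\zeta^2)=2\gamma/q$ for each $j$. Put
\begin{equation}
n_j^*=\frac h2\int_{J_j}(1+\zeta).
\end{equation}
For $j\ne0$, let $n_j$ be the largest odd integer not exceeding $n_j^*$, and let block $j$ be any regular game on $n_j$ objects. Let block $0$ be $I_{n_0}$, where $n_0=N-\sum_{j\neq0}n_j$. In the game $C(N,h,\zeta)$, every object of block $j$ beats every object of blocks $j+1,\dots,j+\frac{q-1}2$, with indices taken modulo $q$.
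\end{defi}

Since $1+\zeta\ge(1-\zeta^2)/2$, we have $n_j^*\ge\gamma h/(2q)$, which tends to infinity with $h$. Since $\sum_jn_j^*=h$ and $q$ is odd, $n_0$ is odd and positive. The game is therefore well defined for large $h$.

\begin{lem}\label{carousel}
The game $C(N,h,\zeta)$ is playable, and $T=(1+o(1))/(\gamma h)$ as $h\to\infty$. If also $h/N\to\eta\in(0,1]$, then for every continuous $\psi$,
\begin{equation}\label{scorelaw}
\frac1N\sum_i\psi\left(\frac{|s_i|}N\right)\longrightarrow\int_0^{1-\eta}\psi(x)\,dx+\eta\int_0^1\psi\big(1-\eta+2\eta Z(x)\big)\,dx.
\end{equation}
\end{lem}

\begin{proof}
Give each block probability $1/q$, divided according to its own equilibrium. Every object has payoff zero against its own block, and beats exactly half of the other blocks. So the game is playable.

As $1-\zeta^2$ vanishes at no more than two points, the lengths of the arcs tend to zero uniformly. In particular, $n_0=N-h+o(h)$. By the mean value theorem, there is an $x_j\in J_j$ with
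\begin{equation}
\frac1{qn_j^*}=\frac{\int_{J_j}(1-\zeta^2)}{\gamma h\int_{J_j}(1+\zeta)}=\frac{1-\zeta(x_j)}{\gamma h}.
\end{equation}
Block $j\neq0$ contributes $1/(q^2n_j)$ to $T$, and block $0$ contributes at most $q^{-2}=o(1/h)$. Hence
\begin{equation}
\gamma hT\longrightarrow\frac1{2\gamma}\int_0^2(1-\zeta)(1-\zeta^2)=1.
\end{equation}

The function $1-\zeta^2$ has period $1$. So for $x\in J_j$, the arcs of the blocks beaten by block $j$ form the half circle $(x,x+1)$, up to a set of length $o(1)$. The blocks beaten by block $0$ are exactly those whose arcs lie in $[0,1]$. An object in such a block, at position $x$, has score
\begin{equation}
-(N-h)+h\int_x^{x+1}\zeta+o(h)=-\big(N-h+2hZ(x)\big)+o(h).
\end{equation}
At position $x+1$ the score has the opposite sign, up to $o(h)$. The densities of objects at these two positions are $h(1\pm\zeta(x))/2$, which add to $h$. This gives the second integral in \eqref{scorelaw}. Since $n_j=n_{q-j}$, the $i$th object of block $0$ has score $n_0-2i+O(1)$, which gives the first.
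\end{proof}

\begin{ex}[Linear Profiles]\label{linear}
Let $\zeta(x)=a(1-2x)$ with $0\le a\le1$, so that $\gamma=1-a^2/3$ and $Z(x)=ax(1-x)$. Taking $h=N$ gives
\begin{equation}
NT\to\frac1{1-a^2/3},\qquad M\to\frac a3.
\end{equation}
Taking $a=1$ and $h=\eta N$ gives
\begin{equation}
NT\to\frac3{2\eta},\qquad M\to\frac{(1-\eta)^2}2+\eta(1-\eta)+\frac{\eta^2}3=\frac12-\frac{\eta^2}6.
\end{equation}
These two families trace out the two branches of \eqref{mu}.
\end{ex}

\begin{ex}[Cosine Profiles]\label{cosine}
Let $\zeta(x)=a\cos\pi x$ with $0\le a\le1$, and let $h=N$. Then $NT\to\tau=1/(1-a^2/2)$, which ranges over $[1,2]$, and $V\to2a^2/\pi^2=\frac4{\pi^2}(1-1/\tau)$.
\end{ex}

\begin{ex}[A Long Hierarchy]\label{long}
Let $\zeta(x)=1-2x$, with $h\to\infty$ and $h=o(N)$. Then $T=(\frac32+o(1))/h$. Let $X$ count the pairs $(y,y')$ outside block $0$ such that block $0$ beats $y$, $y$ beats $y'$, and $y'$ beats block $0$. Up to $o(h^2)$ pairs, these have positions $u$ and $1+v$ with $0<v<u<1$, so
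\begin{equation}
X=(1+o(1))h^2\int_0^1(1-u)\int_0^uv\,dv\,du=(1+o(1))\frac{h^2}{24}=\left(\frac3{32}+o(1)\right)\frac1{T^2}.
\end{equation}
No cyclic triple has exactly two objects in block $0$. Therefore
\begin{equation}
c\le c(I_{n_0})+n_0X+h^3\le n^2+\left(\frac3{32}+o(1)\right)\frac N{T^2}.
\end{equation}
\end{ex}

\section{These Constructions are Asymptotically Extremal}\label{bounds}

We first show that examples \ref{linear} and \ref{cosine} cannot be improved.

\begin{thm}\label{frontier}
Every playable $N$-$RPS$ satisfies
\begin{equation}
M\le\mu(NT)\qquad\text{and}\qquad V\le\frac4{\pi^2}\left(1-\frac1{NT}\right).
\end{equation}
For every $\tau\ge1$, there are playable $N$-$RPS$ games with $NT\to\tau$ and $M\to\mu(\tau)$. For every $\tau\in[1,2]$, there are playable $N$-$RPS$ games with $NT\to\tau$ and $V\to\frac4{\pi^2}(1-1/\tau)$.
\end{thm}

The examples prove the last two statements, so it remains to prove the inequalities.

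\subsubsection*{The Bounds for Nearly Uniform Equilibria}

Let $\mathbf z=\mathbf 1-\mathbf p/T$. Since $A\mathbf p=\mathbf0$,
\begin{equation}\label{z}
\mathbf s=A\mathbf z,\qquad\|\mathbf z\|^2=N-1/T.
\end{equation}
Pick's inequality \cite{Pick} says that the eigenvalues of a real skew-symmetric $N\times N$ matrix with entries in $[-1,1]$ have modulus at most $\cot(\pi/2N)$. As $A$ is normal, $\|A\mathbf z\|\le(2N/\pi)\|\mathbf z\|$, which is the bound on $V$.

Next, choose signs $\sigma_i=\pm1$ with $\sigma_is_i=|s_i|$. Lemma \ref{weighted} gives $\|A\sigma\|^2\le N^3/3$, and so
\begin{equation}
\sum_i|s_i|=-(A\sigma)\cdot\mathbf z\le N^2\sqrt{\frac13\left(1-\frac1{NT}\right)}.
\end{equation}
This is the first branch of $\mu$.

\subsubsection*{Few Ties Force Many Upsets}

A \emph{cut} is an ordered partition $(P,Q)$ of the objects. An \emph{upset} of the cut is a pair in which an object of $Q$ beats an object of $P$. The second branch of $\mu$ comes from a lower bound on the number of upsets, which we prove with arbitrary weights on the objects.

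\begin{lem}\label{key}
Let $A$ be a fractional game, $\mathbf p\ge0$ a probability vector with $A\mathbf p=\mathbf0$, and $(P,Q)$ a cut. Let $\nu\ge0$ be a vector with $\nu_i>0$ whenever $p_i>0$, and define
\begin{equation}
E(\nu)=\sum_{i\in P}\sum_{j\in Q}\nu_i\nu_jB_{ji},\qquad T(\nu)=\sum_{i:\,p_i>0}\frac{p_i^2}{\nu_i}.
\end{equation}
Then
\begin{equation}\label{keyineq}
E(\nu)+\frac{(\nu(P)-\nu(Q))^2}8\ge\frac3{32\,T(\nu)^2}.
\end{equation}
\end{lem}

The proof optimizes over the weights, in the manner of Motzkin and Straus \cite{MS}. At the optimum, $p_i/\nu_i$ is determined by the weighted number of upsets at $i$. This turns the equilibrium condition into a statement about degree sequences.

\begin{proof}
Write $\kappa=(\nu(P)-\nu(Q))/4$ and $L=\nu(P)+\nu(Q)$. Let $F=E+2\kappa^2$ be the left side of \eqref{keyineq}. Set $\sigma_i=1$ on $P$ and $\sigma_i=-1$ on $Q$.

\emph{Choosing the weights.} By continuity, we may replace $A$ with $(1-\epsilon)A$ for a small $\epsilon>0$. Then $E\ge\frac\epsilon2\nu(P)\nu(Q)$, so $F\ge\epsilon L^2/8$. The product $F(\nu)T(\nu)^2$ is invariant under scaling $\nu$. On the set $L=1$, it tends to infinity when $\nu_i\to0$ for an index with $p_i>0$. It therefore attains its minimum, and we may assume that $\nu$ is a minimizer.

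Any index with $\nu_i=0$ has $p_i=0$ and can be deleted, so assume $\nu>0$. Scale $\nu$ so that $F=\frac16$. In particular, $|\kappa|\le1/\sqrt{12}$. Define
\begin{equation}
\begin{aligned}
d_i&=\sum_{j\in Q}B_{ji}\nu_j,&r_i&=\sum_{j\in P}B_{ji}\nu_j&&\text{for }i\in P,\\
d_i&=\sum_{j\in P}B_{ij}\nu_j,&r_i&=\sum_{j\in Q}B_{ij}\nu_j&&\text{for }i\in Q.
\end{aligned}
\end{equation}
Then $\partial F/\partial\nu_i=d_i+\sigma_i\kappa$. Setting the partial derivatives of $F(\nu)T(\nu)^2$ to zero gives
\begin{equation}\label{stationary}
d_i+\sigma_i\kappa=w_i^2,\qquad\text{where}\quad w_i=\frac{p_i}{\nu_i\sqrt{3T(\nu)}}.
\end{equation}
It follows that $\sum_i\nu_iw_i^2=2F=\frac13$. Let $W=\sum_i\nu_iw_i=(3T(\nu))^{-1/2}$. Inequality \eqref{keyineq} is now equivalent to $W\le\frac23$.

Let $u_i=r_i-\sigma_i\kappa-w_i^2$. Expanding the definitions shows that $u_i=-\frac12\sum_jA_{ij}\sigma_j\nu_j$. Since $\nu_iw_i$ is proportional to $p_i$, the equilibrium condition gives
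\begin{equation}\label{orth}
\sum_i\nu_iw_iu_i=0.
\end{equation}

\emph{The case $L\le2$.} We have $\sum_i\nu_ir_i=(\nu(P)^2+\nu(Q)^2)/2=L^2/4+4\kappa^2$, so $\sum_i\nu_iu_i=L^2/4-\frac13$. Lemma \ref{weighted} gives $\sum_i\nu_iu_i^2\le L^3/12$. Hence
\begin{equation}
\sum_i\nu_i(1-u_i)^2\le L-\frac{L^2}2+\frac23+\frac{L^3}{12}=\frac43+\frac{(L-2)^3}{12}\le\frac43.
\end{equation}
By \eqref{orth} and the Cauchy--Schwarz inequality, $W=\sum_i\nu_iw_i(1-u_i)\le\sqrt{\frac13\cdot\frac43}=\frac23$.

\emph{The case $L\ge2$.} Order each of $P$ and $Q$ so that $w$ is non-increasing. By \eqref{stationary}, $d$ is then non-increasing too. Let $\rho_i$ be $\nu_i/2$ plus the weight of the indices preceding $i$ on its own side, and put $b_i=\rho_i-\sigma_i\kappa$. We need three inequalities.

First, summing over either side of the cut,
\[
\sum_i\nu_iw_ir_i\ge\frac12\sum_{i,j}\nu_i\nu_j\min(w_i,w_j)=\sum_i\nu_iw_i\rho_i.
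\]
So \eqref{orth} gives
\begin{equation}\label{one}
\sum_i\nu_iw_i(b_i-w_i^2)\le0.
\end{equation}

Second, counting pairs of upsets with a common object gives an inequality of Gale--Ryser type:
\[
\sum_{i\in P}\nu_id_i^2=\sum_{j,k\in Q}\nu_j\nu_k\sum_{i\in P}\nu_iB_{ji}B_{ki}\le\sum_{j,k\in Q}\nu_j\nu_k\min(d_j,d_k)=2\sum_{j\in Q}\nu_j\rho_jd_j.
\]
The same bound holds with the sides exchanged, so $\sum_i\nu_i(\rho_id_i-d_i^2/2)\ge0$. By \eqref{stationary},
\[
b_iw_i^2-\tfrac12w_i^4=\rho_id_i-\tfrac12d_i^2+\sigma_i\kappa(\rho_i-2d_i)-\tfrac32\kappa^2.
\]
We also have $\sum_i\nu_i\sigma_id_i=E-E=0$ and $\sum_i\nu_i\sigma_i\rho_i=(\nu(P)^2-\nu(Q)^2)/2=2\kappa L$. Therefore
\begin{equation}\label{two}
\sum_i\nu_i\left(b_iw_i^2-\tfrac12w_i^4\right)\ge\tfrac12\kappa^2L.
\end{equation}

Third, on each side the $\rho_i$ are the midpoints of consecutive intervals of lengths $\nu_i$, starting at $0$. By convexity,
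\begin{equation}\label{three}
\sum_i\nu_i(1-b_i)_+^2\le\frac{(1+\kappa)^3}3+\frac{(1-\kappa)^3}3=\frac23+2\kappa^2.
\end{equation}

To combine these, we use the polynomial identity
\begin{equation}\label{identity}
\phi(b,w):=w(b-w^2)-w+\tfrac32w^2-\tfrac12\left(bw^2-\tfrac12w^4\right)=\frac{\big(b-(1-w)^2\big)^2-(b-1)^2}4.
\end{equation}
We claim that $\phi(b_i,w_i)\ge-\frac14(1-b_i)_+^2$. For $b_i\le1$ this is immediate from the right side of \eqref{identity}. If $b_i>1$, then $\rho_i>\frac12$. The ordering gives $\rho_iw_i^2\le\sum_j\nu_jw_j^2=\frac13$, so $0\le w_i<1$. Thus $b_i-(1-w_i)^2\ge b_i-1>0$, and $\phi(b_i,w_i)\ge0$, proving the claim.

Now sum \eqref{identity} with the weights $\nu_i$. The claim and \eqref{three} give a lower bound, while \eqref{one} and \eqref{two} give an upper bound:
\begin{equation}
-\frac16-\frac{\kappa^2}2\le\sum_i\nu_i\phi(b_i,w_i)\le-W+\frac12-\frac{\kappa^2L}4.
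\end{equation}
Hence $W\le\frac23+\frac14\kappa^2(2-L)\le\frac23$.
\end{proof}

Apply the lemma with $\nu=\mathbf1$ and $P=\{i:s_i\ge0\}$. Then $E$ is the number of upsets, and
\begin{equation}
\sum_i|s_i|=2|P||Q|-4E=\frac{N^2}2-4\left(E+\frac{(|P|-|Q|)^2}8\right)\le\frac{N^2}2-\frac3{8T^2}.
\end{equation}
This is the second branch of $\mu$, which completes the proof of theorem \ref{frontier}.

\subsection{Games Close to the Imbalanced Game}

Theorem \ref{frontier} compares games whose effective number of objects is proportional to $N$. When that number is smaller, the relevant quantity is the difference from $I_N$.

\begin{thm}\label{stability}
Suppose that $m\to\infty$ and $m/N\to0$. Among playable $N$-$RPS$ games $G$ with $T(G)\le1/m$,
\begin{equation}
\min c(G)=n^2+\left(\frac3{32}+o(1)\right)Nm^2,\qquad\max V(G)=V(I_N)-\left(\frac34+o(1)\right)\frac{m^2}{N^2}.
\end{equation}
\end{thm}

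Here $m$ may grow arbitrarily slowly. So a loss in variance of any order larger than $N^{-2}$ allows $T\to0$. Conversely, if $T\to0$ along a sequence of games, then taking $m=\min(1/T,\sqrt N)$ shows that $N^2(V(I_N)-V)\to\infty$.

We deduce the theorem from the following strengthening of Maimon's score inequality.

\begin{thm}\label{landau}
For every $\epsilon>0$ there is a $K$ with the following property. Let $G$ be a playable $N$-$RPS$ with $T(G)\le1/m$, where $m\ge K$, and let $Km\le k\le N-Km$. Then the total number of losses of any $k$ objects is at least
\begin{equation}
\binom k2+\min(k,N-k)+\left(\frac3{32}-\epsilon\right)m^2.
\end{equation}
The constant $\frac3{32}$ cannot be increased.
\end{thm}

We need two preliminary facts. The first is the domination argument of \cite{Maimon}.

\begin{lem}\label{cover}
Let $(P,Q)$ be a cut of a playable game with both sides non-empty. Then every object of $P$ lies in an upset, or every object of $Q$ does. In particular, there are at least $\min(|P|,|Q|)$ upsets.
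\end{lem}

\begin{proof}
Otherwise some $i\in P$ beats all of $Q$, and some $j\in Q$ loses to all of $P$. Then $A_{ik}\ge A_{jk}$ for every $k$, with strict inequality at $k=i$. This contradicts $(A\mathbf p)_i=(A\mathbf p)_j=0$.
\end{proof}

The second removes the requirement that the two sides have similar weights, provided that they have similar probabilities.

\begin{cor}\label{padded}
In the setting of lemma \ref{key}, let $\delta=|p(P)-\frac12|$ and $L=\nu(P)+\nu(Q)$. Then
\begin{equation}
E(\nu)\ge\frac3{32\,T(\nu)^2}-2\delta L^2.
\end{equation}
\end{cor}

\begin{proof}
Exchanging the sides and negating $A$ if necessary, assume $\nu(P)\le\nu(Q)$. Add an index $*$ to $P$ with $p_*=0$ and $\nu_*=\nu(Q)-\nu(P)$. If $p(P)\ge\frac12$, let $B_{j*}$ be $1/(2p(P))$ on the old side $P$ and $0$ on $Q$. Otherwise, let it be $1$ on the old side $P$ and $\delta/p(Q)$ on $Q$. In both cases $\sum_jp_jB_{j*}=\frac12$, so $A\mathbf p=\mathbf0$ still holds.

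The two sides now have equal weight, and $T(\nu)$ is unchanged. Since $B_{j*}\le2\delta$ on $Q$, the quantity $E(\nu)$ has grown by at most $2\delta L^2$. The result follows from lemma \ref{key}.
\end{proof}

\subsubsection*{The Two Sources of Upsets Add}

\begin{proof}[Proof of theorem \ref{landau}]
Choose $R>0$ with $\frac3{32}(1+1/R)^{-2}\ge\frac3{32}-\frac\epsilon3$. Put $\delta_0=\epsilon/(6R^2)$ and $K=\max(2/\delta_0^2,\,3R/\epsilon)$. Let $P$ be the given set of $k$ objects, let $k'=\min(k,N-k)$, and let $\Lambda$ be the number of upsets of the resulting cut $(P,Q)$. The objects of $P$ have $\binom k2+\Lambda$ losses. Let $\delta=|p(P)-\frac12|$.

Suppose first that $\delta\ge\delta_0$. If $p(P)=\frac12+\delta$, then the equation $\sum_jB_{ij}p_j=\frac12$ shows that each $i\in Q$ beats a subset of $P$ of probability at least $\delta$. By the Cauchy--Schwarz inequality, this subset has at least $\delta^2/T\ge\delta_0^2m$ objects. If $p(Q)=\frac12+\delta$, then in the same way each object of $P$ loses to at least $\delta_0^2m$ objects of $Q$. So $\Lambda\ge k'\delta_0^2m$. This is at least $2k'$ and at least $2m^2$, so $\Lambda\ge k'+m^2$.

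Now suppose that $\delta<\delta_0$, and let $\nu_i=\min(1,Rmp_i)$. Then $L\le Rm$ and $T(\nu)\le T+1/(Rm)\le(1+1/R)/m$. Corollary \ref{padded} gives
\begin{equation}
E(\nu)\ge\left(\frac3{32}-\frac{2\epsilon}3\right)m^2.
\end{equation}
By lemma \ref{cover}, we can select one upset at each object of one side. This gives at least $k'$ distinct upsets. As $\nu\le1$, together they contribute at most $L\le\epsilon m^2/3$ to $E(\nu)$. Every other upset contributes at most $1$. Hence $\Lambda\ge k'+(\frac3{32}-\epsilon)m^2$.

For sharpness, take the games of example \ref{long}, with $m=1/T$ and $h\le k\le N-h$. Let $P$ consist of the blocks that beat block $0$, together with the first $j$ objects of block $0$, where $j$ is chosen so that $|P|=k$. This cut has $X+\min(j,n_0-j)\le k'+(\frac3{32}+o(1))m^2$ upsets.
\end{proof}

\subsubsection*{From Upsets to Cyclic Triples}

\begin{proof}[Proof of theorem \ref{stability}]
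The two formulas are equivalent by \eqref{triples}. Example \ref{long}, with $h=(\frac32+\epsilon)m$ for arbitrarily small fixed $\epsilon>0$, gives the upper bound on $\min c(G)$.

For the lower bound, we may assume $c(G)-n^2\le Nm^2$. Let $e_1\le\dots\le e_N$ and $t_1\le\dots\le t_N$ be the numbers of losses of the objects of $G$ and of $I_N$, respectively. Then $t_i=i+O(1)$ and $\sum_{i\le k}t_i=\binom k2+\min(k,N-k)$. Put $D_k=\sum_{i\le k}(e_i-t_i)$. We have $D_0=D_N=0$, and $D_k\ge0$ by lemma \ref{cover}. Summation by parts gives
\begin{align}
2\big(c(G)-n^2\big)=\sum_i(t_i^2-e_i^2)&=\sum_{k=1}^{N-1}D_k\big[(t_{k+1}-t_k)+(e_{k+1}-e_k)\big],\label{abel}\\
\sum_i(t_i-e_i)^2&=\sum_{k=1}^{N-1}D_k\big[(t_{k+1}-t_k)-(e_{k+1}-e_k)\big].
\end{align}
Comparing these, $\sum_i(t_i-e_i)^2\le2Nm^2$.

Fix a small $\epsilon>0$. By averaging, there are indices $k_1\in[\epsilon N,2\epsilon N]$ and $k_2\in[N-2\epsilon N,N-\epsilon N]$ at which $|t_k-e_k|=O(m/\sqrt\epsilon)=o(N)$. For large $m$ and $N/m$, theorem \ref{landau} gives $D_k\ge(\frac3{32}-\epsilon)m^2$ whenever $k_1\le k<k_2$. All terms on the right of \eqref{abel} are non-negative, so keeping only these terms gives
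\begin{equation}
c(G)-n^2\ge\left(\frac3{32}-\epsilon\right)\big(1-4\epsilon-o(1)\big)Nm^2.
\end{equation}
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{A Nearly Regular Game with an Imbalanced Equilibrium}\label{regular}

A regular game has a uniform equilibrium, so the two forms of imbalance agree at their minimum. We show that the smallest possible change in the scores can destroy this agreement.

When $N$ is odd, all scores are even and they sum to zero. In a non-regular game, the $k$ largest scores therefore sum to at least $2$ for $0<k<N$. Thus every non-regular score sequence majorizes $(2,0,\dots,0,-2)$. A game with these scores minimizes $V$, $M$, and every other Schur-uniform statistic among non-regular games.

\begin{thm}\label{converse}
For every odd $N\ge5$ there is a playable $N$-$RPS$ with scores $(2,0,\dots,0,-2)$ such that, as $N\to\infty$, its equilibrium probabilities in decreasing order converge to
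\begin{equation}
\left(\tfrac13,\tfrac13,\tfrac19,\tfrac19,\tfrac1{27},\tfrac1{27},\dots\right).
\end{equation}
Its tie probability and equilibrium entropy have the same limits as those of $I_N$.
\end{thm}

\begin{proof}
We add two objects at a time, using an extension that is familiar for regular tournaments \cite{Akin}. At stage $j\ge2$, the game has $2j+1$ objects and a positive integer kernel vector whose entries, which we call weights, are
\[
x_0\le x_1=x_1\le\dots\le x_j=x_j.
\]
We begin with $I_5$, which has the required scores and $(x_0,x_1,x_2)=(1,1,3)$.

Let $H$ consist of $j+1$ heaviest objects and $S$ of the other $j$. Let $x_{j+1}$ be the weight of $H$ minus the weight of $S$. Add two objects $a$ and $a'$ of weight $x_{j+1}$. Let $a$ beat $H$ and lose to $S$, let $a'$ beat $S$ and lose to $H$, and let $a'$ beat $a$. Each old object beats exactly one new object, so its score and its payoff against the weights do not change. Both new objects have score zero and payoff zero.

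The set $H$ contains two weights $x_j$, and $S$ contains two weights $1$. The other $j-1$ objects of $H$ outweigh the other $j-2$ objects of $S$. So $x_{j+1}\ge2x_j-1\ge\frac53x_j$, and the construction can continue.

Let $W_j$ be the total weight at stage $j$. The weight of $S$ is at most $jx_{\lfloor j/2\rfloor}\le j(3/5)^{j/2}W_j=o(W_j)$. Hence $x_{j+1}=(1-o(1))W_j$ and $W_{j+1}=(3-o(1))W_j$. It follows that $x_{n+1-i}/W_n\to3^{-i}$ for each fixed $i$. These ratios are $O((3/5)^i)$ uniformly in $n$, so the tie probability and the entropy converge by dominated convergence.
\end{proof}

\section{Appendix: The Variance for $NT>2$}

For $0<\theta\le\pi/2$, set
\begin{equation}
b=\frac1{\theta+\cot\theta},\qquad\ell=b\cot\theta,\qquad\frac1{\tau_\theta}=b\left(\theta-\frac{\theta-\sin\theta\cos\theta}{2\sin^2\theta}\right),\qquad v_\theta=\frac{\ell^3}3+b^2\left(1-\frac1{\tau_\theta}\right).
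\end{equation}
Here $\tau_{\pi/2}=2$ and $\tau_\theta\to\infty$ as $\theta\to0$, so $\tau_\theta$ takes every value in $[2,\infty)$. We can show that $v_\theta$ is the largest limiting variance if probabilities above $2T$ are negligible in the following sense.

\begin{defi}[Flat Sequence]
A sequence of playable games is flat if $\sum_i(p_i-2T)_+^2=o(T)$.
\end{defi}

\begin{thm}\label{flat}
Every flat sequence of playable games with $NT\to\tau_\theta$ has $\limsup V\le v_\theta$. Some flat sequence has $NT\to\tau_\theta$ and $V\to v_\theta$.
\end{thm}

\begin{proof}
For the construction, take $\zeta(x)=\sin(\theta(1-2x))/\sin\theta$ and $h=\eta N$, where $\eta=b\theta=1-\ell$. Then $\gamma\eta=1/\tau_\theta$, and $1-\eta+2\eta Z(x)=b\cos(\theta(1-2x))/\sin\theta$. Lemma \ref{carousel} gives $NT\to\tau_\theta$ and
\begin{equation}
V\to\frac{\ell^3}3+\frac{b^3(\theta+\sin\theta\cos\theta)}{2\sin^2\theta}=v_\theta.
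\end{equation}
The proof of that lemma shows that $p_i\le(2+o(1))T$ outside block $0$, and that block $0$ contributes $o(T)$ to the ties. So the sequence is flat.

For the upper bound, let $\mathbf z$ be as in \eqref{z}, and let $\tilde z_i=\max(z_i,-1)\in[-1,1]$. Flatness gives $\|\mathbf z-\tilde{\mathbf z}\|^2=o(N)$. Put $\mathbf f=\mathbf s/N^2$, $\mathbf g=-A\mathbf f$, and $\Gamma=\sum_i|f_i|$, so that $|g_i|\le\Gamma\le1$. Then
\[
V=N\sum_if_i^2=\frac1N\sum_ig_iz_i=\frac1N\sum_ig_i\tilde z_i+o(1).
\]
Let $H(x)=\max_{|y|\le1}(2xy-b^2y^2)$. This even convex function equals $x^2/b^2$ for $|x|\le b^2$, and $2|x|-b^2$ otherwise. Using the arithmetic-geometric mean inequality, and then lemma \ref{weighted} with $\psi=-\sqrt{H(\Gamma)-H}$, we obtain
\begin{equation}
\begin{split}
V-b^2\left(1-\frac1{NT}\right)&\le\frac1N\sum_i\big(H(g_i)-N^2f_i^2\big)+o(1)\\
&\le H(\Gamma)-2\sum_i|f_i|\sqrt{H(\Gamma)-H(g_i)}+o(1)\\
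&\le H(\Gamma)-2\int_0^\Gamma\sqrt{H(\Gamma)-H(x)}\,dx+o(1).
\end{split}
\end{equation}
Call the main term in the last line $\Theta$. For $\Gamma\le b^2$, we have $\Theta=(\Gamma/b)^2(1-\pi b/2)$, which is non-decreasing in $\Gamma$ because $b\le2/\pi$. For $\Gamma=b^2+\lambda^2/2$ with $\lambda>0$, integration gives
\begin{equation}
\Theta=(\lambda^2+b^2)\big(1-k(\lambda)\big)+\frac{\lambda^3}3,\qquad k(\lambda)=\lambda+b\arctan\frac b\lambda.
\end{equation}
Here $k'(\lambda)=\lambda^2/(\lambda^2+b^2)>0$, so $d\Theta/d\lambda=2\lambda(1-k(\lambda))$. Since $k(\ell)=1$, the maximum of $\Theta$ is $\ell^3/3$.
\end{proof}

We have not been able to remove the flatness assumption. Theorem \ref{frontier} shows that it is unnecessary at $\theta=\pi/2$. As $\theta\to0$ we have $v_\theta=\frac13-(\frac34+o(1))\tau_\theta^{-2}$, which matches the unconditional constant in theorem \ref{stability}. This suggests the following.

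\begin{conj}[Carousels Maximize the Variance]
Every sequence of playable games with $NT\to\tau_\theta$ has $\limsup V\le v_\theta$.
\end{conj}

\end{document}
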